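\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\mon}{\mathfrak{m}}
\begin{document}

\title{Sparse Regularization: A Non-Computable Basin Of Attraction
For Iterative Jumping Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a concentration condition on the matrix, the iterative jumping thresholding (IJT) algorithm for $\ell_q$ regularized least squares converges to a local minimizer at an eventually linear rate. We show that this guarantee cannot be completed by an effective description of the initial points that lead to a global minimizer. For every rational $q\in(0,1)$ and every $\varepsilon>0$, we construct a single problem with rational data, an admissible step size and a tall matrix satisfying $(1-\varepsilon)I\preceq A^TA\prec I$, for which the following question is undecidable: given a rational cube, does IJT algorithm converge to the unique global minimizer from almost every point of the cube? On this problem, a nonzero probability of failure has no positive computable lower bound. For a second fixed matrix with the same bounds, the question is also undecidable when the algorithm starts at zero and the observation ranges over a given lower-dimensional parallelotope. The proofs encode Hilbert's tenth problem through a resonance created by the curvature of the thresholding function. The examples are not generic, since they have a fixed point exactly on the threshold. We prove that this is necessary for the question on cubes: for well-conditioned matrices, it is decidable whenever no such fixed point exists.
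\end{abstract}

\section{Introduction}

A standard non-convex model for sparse recovery is the $\ell_q$ regularization problem
\begin{equation}\label{eq:T}
\min_{x\in\R^N}\Big\{T(x)=\tfrac12\|Ax-y\|_2^2+\lambda\|x\|_q^q\Big\},\qquad 0<q<1 .
\end{equation}
It is often solved by alternating a gradient step of size $\mu$ with a coordinatewise thresholding step \cite{Xu,BLR}. The thresholding function is discontinuous, and Zeng, Lin and Xu \cite{ZLX} accordingly named the method the iterative jumping thresholding (IJT) algorithm.

They asked when, where and how fast the algorithm converges. For (\ref{eq:T}) with $\mu<\|A\|_2^{-2}$, they showed that the support of the iterates settles to some set $J$ and that the whole sequence converges. If also $\mu\lambda_{\min}(A_J^TA_J)>q/2$, then the limit is a local minimizer and the rate is eventually linear. Their question ``where'' includes global minimizers, about which these results say nothing. Global optimality cannot hold for all initial points, but one may hope to characterize when it holds, at least for very well-conditioned matrices. This leads to three questions.
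\begin{enumerate}
\item Is there a checkable necessary and sufficient condition for a region of initial points to lead to a global minimizer?
\item If a region is not of this kind, how rare can the failures be, and how late can their supports settle?
\item For the usual initial point $x^0=0$, is there such a condition on a family of observations?
\end{enumerate}

There are good reasons to expect tame answers. For rational $q$ and rational data, the iteration is semialgebraic. If $A^TA$ is close to the identity, it has finitely many fixed points, all computable, and it is a strong contraction as long as the signs do not change. We show that the expectation is nevertheless false.

\subsection{Main Contribution}

Throughout, $q$ is rational, $\mu=1$ and $\lambda=1/(2-2q)$. The matrices in (a)--(c) are rational, have size $4N\times N$, and satisfy $(1-\varepsilon)I\preceq A^TA\prec I$ for a prescribed $\varepsilon$. Thus the linear convergence theorem of \cite{ZLX} applies to every run.
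\begin{enumerate}
\item[(a)] For one fixed pair $(A,y)$, it is undecidable whether almost every point of a given rational cube leads to the global minimizer (Theorem \ref{thm:main} and Corollary \ref{cor:undec}). This holds however ties at the threshold are resolved.
\item[(b)] For the same pair and every computable function $F$, there are cubes of side $10^{-a-1}$ in which the failures have positive relative volume below $1/F(a)$. Outside a null set of initial points, every failing run from such a cube changes its support after iteration $F(a)$ (Corollary \ref{cor:quant}).
\item[(c)] For another fixed matrix and $x^0=0$, it is undecidable whether the global minimizer is reached for almost every $y$ in a given rational parallelotope of fixed, non-full dimension (Theorem \ref{thm:zero}).
\item[(d)] The question in (a) is decidable if $\frac q2I\prec A^TA\prec I$ and no fixed point lies on the threshold. The last condition holds for almost every $y$ (Theorem \ref{thm:dec}).
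\end{enumerate}

\subsection{Notations and Organization}

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, which bounds $\|\cdot\|_2$ in the symmetric case. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$-th unit vector. Scalar functions act on vectors coordinatewise. A rational cube is a closed $\ell_\infty$ ball with rational center and positive rational radius. We abbreviate ``recursively enumerable'' to r.e.

Section II recalls the algorithm. Section III constructs the example and proves (a), (b) and (d). Section IV treats the zero initialization. Section V discusses related work, and Section VI concludes. The longer proofs are in the Appendix.

\section{Iterative Jumping Thresholding Algorithm}

\subsection{Problem Settings}

Fix a rational $q\in(0,1)$. The choice $\mu=1$, $\lambda=1/(2-2q)$ makes the jump of the thresholding function equal to $1$. Put
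\[
\rho(z)=z+\lambda qz^{q-1},\qquad \tau=\rho(1)=\lambda+\tfrac12>1 .
\]
Since $\rho'(z)=1-\frac q2z^{q-2}$, the restriction of $\rho$ to $[1,\infty)$ has an inverse $h:[\tau,\infty)\to[1,\infty)$. It is real analytic on $(\tau,\infty)$, and
\begin{equation}\label{eq:h}
1<h'\le\frac{2}{2-q}<2,\qquad h''<0,\qquad t-\tau<h(t)<t .
\end{equation}

\subsection{IJT Algorithm}

The proximity operator $H$ of $\lambda|\cdot|^q$ equals $0$ for $|t|<\tau$ and $\sgn(t)h(|t|)$ for $|t|>\tau$. At $|t|=\tau$ it takes both values \cite{BLR}, \cite[Sec.~IV]{ZLX}. IJT algorithm is
\begin{equation}\label{eq:ijt}
x^{n+1}\in H(Wx^n+b),\qquad W=I-A^TA,\quad b=A^Ty .
\end{equation}
We call $(Wx+b)_i$ the \emph{input} of coordinate $i$ at the state $x$. A \emph{tie} is an input of modulus $\tau$. A \emph{run} is any sequence satisfying (\ref{eq:ijt}), and $x$ is a \emph{fixed point} if $x\in H(Wx+b)$. The \emph{nonzero rule} is the version of the algorithm that takes the nonzero value at every tie.

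\begin{definition}
An initial point is \emph{good} if every run from it converges to a global minimizer of $T$.
\end{definition}

\subsection{Some Basic Properties of IJT Algorithm}

We use the following known facts, stated for $\mu=1$.

\begin{property}[{\cite[Property 2, Corollary 2, Theorem 5]{ZLX}; see also \cite{BLR,ABS}}]\label{pr:known}
Let $\|A\|_2<1$. Every global minimizer of $T$ is a fixed point, and every run converges to a fixed point. If moreover $A^TA\succ\frac q2I$, then every run converges to a local minimizer at an eventually linear rate.
\end{property}

Global minimizers exist because $T$ is continuous and coercive. The next lemma allows us to design $(W,b)$ in place of $(A,y)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $W\succ0$ be a rational symmetric $N\times N$ matrix with $\|W\|_\infty\le\varepsilon<1$, and let $b$ be rational. Then $(W,b)$ comes from a rational $4N\times N$ matrix $A$ and a rational $y$, and $(1-\varepsilon)I\preceq A^TA\prec I$.
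\item[(b)] Let $\frac q2I\prec A^TA\prec I$. If $x_+\in H(Wx+b)$ and $x'_+\in H(Wx'+b)$ have the same sign vector, then $\|x_+-x'_+\|_2\le\varrho\|x-x'\|_2$, where $\varrho=2\|W\|_2/(2-q)<1$. Hence there is at most one fixed point with a given sign vector, and the limit of a run is the fixed point with its eventual sign vector.
\item[(c)] If $x_i=0$, then $T(x+\mathbf e_i)-T(x)=\tau-(Wx+b)_i-W_{ii}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gaussian elimination writes $I-W\succ0$ as a sum of $N$ terms $c\,\mathbf v\mathbf v^T$ with rational $c>0$ and rational $\mathbf v$. Each $c$ is a sum of four rational squares, which gives the rows of $A$. Take $y=A(A^TA)^{-1}b$.

(b) The estimate follows from (\ref{eq:h}). Nonzero values of $H$ have modulus at least $1$, so a convergent run eventually has the sign vector of its limit.

(c) Up to a constant, $T(x)=\frac12x^T(I-W)x-b^Tx+\lambda\|x\|_q^q$. Expand and use $\tau=\lambda+\frac12$.
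\end{proof}

\section{Undecidability Analysis}

Let $E$ be an r.e.\ set of positive integers. The theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} says that every r.e.\ set is Diophantine. Applied to $\{10^a:a\in E\}$, it gives an integer polynomial $P$ in $k$ variables, of degree at most $D$ with $D\ge1$, such that for every positive integer $m_1$,
\begin{equation}\label{eq:dprm}
m_1\in\{10^a:a\in E\}\iff P(m_1,\dots,m_k)=0\ \text{ for some positive integers } m_2,\dots,m_k .
\end{equation}
For $a\in E$, let $\hgt(a)$ be the least value of $\max_jm_j$ over such solutions with $m_1=10^a$.

The initial point will propose a real vector as a solution of $P=0$. One iteration checks that it is an approximate zero of $P$. The later iterations check that its entries are close to integers. If any check fails, the run goes to the global minimizer.

\subsection{Polynomial Tests}

The function $h$ is not a polynomial, because $h'$ is bounded and not constant. So each of its derivatives has only isolated zeros. The rational numbers $z$ with rational $z^q$ are dense in $(1,2)$. We may therefore fix such a number $z_0\in(1,2)$ for which $t_0=\rho(z_0)$ satisfies
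\[
h^{(j)}(t_0)\ne0\qquad(1\le j\le 4D+1).
\]
All derivatives of $\rho$ at $z_0$ are rational. Hence so are $t_0$, all $h^{(j)}(t_0)$, and
\[
\alpha=h'(t_0)\in(1,2),\qquad \gamma=-h''(t_0)/(2\alpha)>0 .
\]

A proposal is encoded by a small vector
\[
\zeta=(\theta,d,e,f,\xi_1,\dots,\xi_k,\sigma)\in\R^{k+5}.
\]
Here $\xi_j/e$ is the proposed value of $m_j$, the unit $e$ should be close to $d^2$, and $f$ is a tolerance. The variable $\theta$ is an error that must be kept small, and $\sigma\approx10^{-a}$ carries the question. The \emph{tests} are the following polynomials in $\zeta$, with both signs and all $1\le j\le k$:
\[
\begin{array}{ll}
\text{(T1)}\quad f\pm\theta, & \text{(T4)}\quad 2\xi_j-e\ \text{ and }\ e^{4D}-d\,\xi_j^{4D},\\[2pt]
\text{(T2)}\quad f\pm(e-d^2),\qquad & \text{(T5)}\quad e^D\pm2e^DP(\xi/e),\\[2pt]
\text{(T3)}\quad d^5-f^2, & \text{(T6)}\quad 2e-\sigma\xi_1\ \text{ and }\ 2\sigma\xi_1-e .
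\end{array}
\]
One thresholding step evaluates each of their monomials with a small relative error.

\begin{lemma}\label{lem:test}
There are finitely many integer linear forms $L_i(\zeta)$, not involving $\theta$, with the following property. For each test $\Pi=\sum_\mon c_\mon\mon$, written as a sum of monomials, there are rational numbers $c_{\Pi0},c_{\Pi i}$ such that, for $\zeta$ near $0$,
\[
\Psi_\Pi(\zeta):=c_{\Pi0}+\sum_ic_{\Pi i}\,h\big(t_0(1+\theta)+L_i(\zeta)\big)=\sum_\mon c_\mon\,\mon(\zeta)\,\big(1+\epsilon_\mon(\zeta)\big).
\]
Here $|\epsilon_\mon|$ is at most a constant times the largest modulus of $\theta$ and the variables occurring in $\mon$.
\end{lemma}

The proof is in Appendix A.

\subsection{A Resonant Clock}

Given $\varepsilon>0$, fix a rational $\omega$ with
\[
0<\omega\le1/100,\qquad 7\omega\le\varepsilon,\qquad 7\omega<t_0-\tau .
\]
Consider two coordinates with inputs $t_0+s_n\pm\delta_n$, coupled so that
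\begin{equation}\label{eq:clock}
\begin{aligned}
s_{n+1}&=\frac{\omega^2}{2\alpha}\big[h(t_0+s_n+\delta_n)+h(t_0+s_n-\delta_n)-2z_0\big],\\
\delta_{n+1}&=\frac{\omega}{2\alpha}\big[h(t_0+s_n+\delta_n)-h(t_0+s_n-\delta_n)\big].
\end{aligned}
\end{equation}
The two linear rates are $\omega^2$ and $\omega$. The curvature of $h$ feeds $\delta_n^2$ into $s_{n+1}$, and this term decays at exactly the rate of $s_n$. Its contributions therefore add up in proportion to $n$.

\begin{lemma}\label{lem:clock}
There is a constant $C$ such that, if $\epsilon=|s_1|+|\delta_1|$ is sufficiently small, then (\ref{eq:clock}) is defined for all $n\ge1$ and
\[
\big|\omega^{-2n}s_{n+1}-(s_1-n\gamma\delta_1^2)\big|\le C\epsilon\,(|s_1|+n\delta_1^2).
\]
\end{lemma}

The proof is in Appendix B. Although the clock contracts very fast, $s_n$ changes sign only after about $s_1/(\gamma\delta_1^2)$ steps. Suppose that two clocks are loaded with ratios $\chi$ and slightly less than $\chi+1$. They can change sign at the same step only if $\chi$ is close to an integer. This will be our test of integrality.

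\subsection{The Core System}

The core system has the following coordinates:
\begin{itemize}
\item a \emph{probe} $p_i$ for each form $L_i$, and one \emph{timer} $z$;
\item for each $g\in\{1,\dots,k\}\times\{0,1\}$, two \emph{clock} coordinates $u_g,v_g$, a \emph{flag} $w_g$ and an \emph{alarm} $r_g$;
\item for each test $\Pi$, an \emph{alarm} $r_\Pi$.
\end{itemize}
The \emph{partner} of $g=(j,\iota)$ is $g'=(j,1-\iota)$. Let $R$ denote the sum of all alarm coordinates, and put $\nu=\omega/(1+\text{number of alarms})$. For a small rational $\kappa>0$, define $(W_0,b_0)$ by listing the inputs $W_0x+b_0$:
\begin{equation}\label{eq:core}
\begin{aligned}
p_i:\quad&\omega p_i-\kappa^2\textstyle\sum_\Pi c_{\Pi i}r_\Pi,\\
z:\quad&t_0+\omega z-\kappa\textstyle\sum_\Pi r_\Pi,\\
u_g,v_g:\quad&t_0+\tfrac{\omega^2}{2\alpha}(u_g+v_g-2z_0)\pm\tfrac{\omega}{2\alpha}(u_g-v_g)-\kappa^2w_g,\\
w_g:\quad&\tau+\omega w_g-\kappa^2(u_g+v_g-2z_0)+\kappa(2r_g-r_{g'}),\\
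r_g:\quad&\tau+\nu(r_g+R)+\kappa\big(2w_g-w_{g'}-\tfrac32\big),\\
r_\Pi:\quad&\tau+\nu(r_\Pi+R)-\kappa(z-z_0)-\kappa^2\big(c_{\Pi0}+\textstyle\sum_ic_{\Pi i}p_i\big).
\end{aligned}
\end{equation}
The upper sign belongs to $u_g$. The data are rational and $W_0$ is symmetric. Despite this symmetry, a flag or alarm that is zero observes its neighbors without disturbing them.

Call a state \emph{regular} if $\|x\|_\infty\le3$, the timer and clock coordinates are at least $1$, and all flags and alarms lie in $\{0\}\cup[1,\frac65]$.

\begin{lemma}\label{lem:reg}
For all sufficiently small $\kappa>0$ the following hold.
\begin{enumerate}
\item[(a)] $W_0\succ0$, $\|W_0\|_\infty<2\omega$, and the entries of $b_0$ lie in $[0,t_0]\setminus\{\tau\}$.
\item[(b)] If $\|x\|_\infty\le3$, then only flags and alarms can have a tie at $x$. Every element of $H(W_0x+b_0)$ is regular and has zero probes.
\item[(c)] At a regular state, every flag or alarm $i$ satisfies $(W_0x+b_0)_i+(W_0)_{ii}/2>\tau$.
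\end{enumerate}
\end{lemma}

We next load $\zeta$ into the core. Put $\beta=\omega^2z_0/\alpha$, and for $g=(j,\iota)$ let $(s_{g,n},\delta_{g,n})$ solve (\ref{eq:clock}) with
\begin{equation}\label{eq:load}
s_{g,1}=\gamma\big(\xi_j+\iota(e-f)\big)+\beta\theta,\qquad\delta_{g,1}=d .
\end{equation}
Define a vector $U(\zeta)$ of inputs as follows. The probe $p_i$ gets $t_0(1+\theta)+L_i(\zeta)$, the timer gets $t_0$, the coordinates $u_g,v_g$ get $t_0+s_{g,1}\pm d$, and each flag or alarm $i$ gets $-\theta(b_0)_i$.

The entries of $b_0$ on the probes, timer and clocks are $0$, $t_0$ and $t_0-\beta$. Hence $U(\zeta)-b_0$ is a linear function of $(1+\theta,d,e,f,\xi,\sigma)$. So there is a rational matrix $B$ with
\begin{equation}\label{eq:B}
U(\zeta)=b_0+BX(\zeta),\qquad X(\zeta):=(1+\theta)\mathbf 1+(0,d,e,f,\xi,\sigma)\in\R^{k+5}.
\end{equation}
The map $X$ is an affine bijection.

For small $\zeta$, a \emph{$\zeta$-run} is a run $x^1,x^2,\dots$ of the core with $x^1=H(U(\zeta))$. The state $x^1$ is regular, with zero flags and alarms, so all the states are regular. The run is \emph{silent} if all alarms are zero at all times.

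\begin{lemma}\label{lem:logic}
For all sufficiently small $\kappa>0$, every $\zeta$-run with small $\zeta$ has the following properties.
\begin{enumerate}
\item[(a)] A nonzero flag has input greater than $\tau$. If the run is not silent, then all flags and alarms are nonzero from some time on.
\item[(b)] Suppose that all alarms are zero at time $n$. Then, at that time:
\begin{itemize}
\item the input of $r_\Pi$ is $\tau-\kappa^2\Psi_\Pi(\zeta)$ if $n=1$, and is less than $\tau$ if $n\ge2$;
\item the input of $r_g$ is greater than $\tau$ if $w_g\ne0=w_{g'}$, and is less than $\tau$ otherwise;
\item if $w_g$ is zero at times $1,\dots,n$, its input is $\tau-2\alpha\kappa^2\omega^{-2}s_{g,n+1}$.
\end{itemize}
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix C. We fix a rational $\kappa$ for which they hold, and put
\[
\zeta_a=(0,\dots,0,10^{-a}),\qquad Z_a=\{\zeta:\|\zeta-\zeta_a\|_\infty\le10^{-a-1}\}.
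\]

\begin{prop}\label{prop:core}
There is a constant $C$ such that the following hold for all sufficiently large $a$.
\begin{enumerate}
\item[(a)] Suppose that $\zeta\in Z_a$ has $d\ne0$ and admits a silent $\zeta$-run. Then $a\in E$, $|d|\le C/\hgt(a)$, and the support of that run changes at a time greater than $\hgt(a)$. Under the nonzero rule, the hypothesis $d\ne0$ follows from the others.
\item[(b)] If $a\in E$, then every neighborhood of $\zeta_a$ contains an open set $\mathcal O$ that meets $\{\theta=0\}$ and has the following property. For each $\zeta\in\mathcal O$, the $\zeta$-run meets no tie, is silent, and has all flags nonzero from some time on.
\end{enumerate}
\end{prop}

The proof is in Appendix D.

\subsection{Convergence To The Global Minimizer}

\begin{thm}\label{thm:main}
Let $q\in(0,1)$ be rational, $\mu=1$, $\lambda=1/(2-2q)$ and $0<\varepsilon\le\frac12$. Let $E$ be an r.e.\ set of positive integers. There are a rational $4N\times N$ matrix $A$ with $(1-\varepsilon)I\preceq A^TA\prec I$, a rational $y$, and a computable sequence of rational cubes $\mathcal C_a\subset\R^N$ of side $10^{-a-1}$ with the following properties. The function $T$ has a unique global minimizer $x^\dagger$, and for all sufficiently large $a$:
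\begin{enumerate}
\item[(a)] If $a\notin E$, then almost every point of $\mathcal C_a$ is good. Under the nonzero rule, IJT algorithm converges to $x^\dagger$ from every point of $\mathcal C_a$.
\item[(b)] If $a\in E$, then $\mathcal C_a$ contains a nonempty open set of points from which the run meets no tie and converges to a local minimizer different from $x^\dagger$.
\end{enumerate}
\end{thm}

\begin{proof}
Add $k+5$ coordinates, called \emph{registers}, to the core, and set
\[
W=\begin{pmatrix}W_0&B/K\\B^T/K&I/(2K)\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix}.
\]
Fix an integer $K\ge2$ so large that $\|W\|_\infty<2\omega$ and that the Schur complement $I/(2K)-B^TW_0^{-1}B/K^2$ is positive definite. Then $W\succ0$, and Lemma \ref{lem:basic}(a) provides $A$ and $y$.

\emph{Step 1: the global minimizer.} For any matrix $V$ and vector $c$,
\begin{equation}\label{eq:apriori}
x\in H(Vx+c),\quad\|V\|_\infty\le\tfrac16,\quad\|c\|_\infty\le t_0\quad\Longrightarrow\quad\|x\|_\infty\le3,
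\end{equation}
because $\|x\|_\infty\le h(t_0+\|x\|_\infty/6)\le2+\|x\|_\infty/3$. So at a fixed point the register inputs have modulus at most $6\omega$, and the registers vanish. By Lemma \ref{lem:reg}(b), the core part is regular with zero probes. If one of its flags or alarms is zero, Lemmas \ref{lem:basic}(c) and \ref{lem:reg}(c) show that it is not a global minimizer. Thus a global minimizer is positive on the timer, clocks, flags and alarms, and zero elsewhere. By Lemma \ref{lem:basic}(b) it is unique.

\emph{Step 2: the registers load the core.} Let $\zeta$ be small. At the state $(0,KX(\zeta))$, the core input is $U(\zeta)$ by (\ref{eq:B}). The register input is $X(\zeta)/2$, whose entries lie in $(0,1)$. Hence the next state is $(H(U(\zeta)),0)$. By induction, all later register inputs have modulus at most $6\omega$, the registers stay zero, and the core follows a $\zeta$-run. By Lemmas \ref{lem:logic}(a) and \ref{lem:basic}(b), the limit is $x^\dagger$ if and only if this $\zeta$-run is not silent.

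\emph{Step 3: a cube collapses onto the registers.} Put
\[
\bar x(\zeta)=W^{-1}\big[(0,\rho(KX(\zeta)))-b\big].
\]
The point $\bar x(\zeta_a)$ has algebraic coordinates that can be computed from $a$. Let $\mathcal C_a$ be a cube of side $10^{-a-1}$ whose rational center is within $10^{-a-1}/4$ of $\bar x(\zeta_a)$ in the $\ell_\infty$ norm.

For $x$ in a fixed neighborhood of $\bar x(0)$, the core inputs are near $0$ and the register inputs exceed $\tau$. There we have
\[
H(Wx+b)=\big(0,KX(\zeta(x))\big)
\]
for a smooth map $x\mapsto\zeta(x)$. This map is a submersion, since $W$ is invertible and $h'>0$. For large $a$, the neighborhood contains $\mathcal C_a$, and $\zeta(\bar x(\zeta_a))=\zeta_a$. For $x\in\mathcal C_a$, (\ref{eq:h}) gives
\[
\|\zeta(x)-\zeta_a\|_\infty\le2\|X(\zeta(x))-X(\zeta_a)\|_\infty\le\frac{8\omega}{K}\,10^{-a-1},
\]
so $\zeta(x)\in Z_a$.

The preimage of $\{d=0\}$ under a submersion is a null set. Hence (a) follows from Step 2 and Proposition \ref{prop:core}(a). A submersion is continuous and open. Hence (b) follows from Step 2, Proposition \ref{prop:core}(b) and Property \ref{pr:known}, and the points in (b) can be taken arbitrarily close to $\bar x(\zeta_a)$.
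\end{proof}

For the next two corollaries, fix the problem given by Theorem \ref{thm:main} for an r.e.\ set $E$ that is not recursive.

\begin{coro}\label{cor:undec}
The set of rational cubes in which almost every point is good is not r.e., and in particular it is not decidable. Under the nonzero rule, the distance to the complement of the basin of attraction of $x^\dagger$ is not a computable function.
\end{coro}

\begin{proof}
The first claim holds because the complement of $E$ is not r.e. For large $a$, the distance from $\bar x(\zeta_a)$ to the complement of the basin is $0$ if $a\in E$, and at least $10^{-a-1}/4$ otherwise. This gives the second claim.
\end{proof}

Consequently, any sufficient condition for a cube to lead almost surely to $x^\dagger$, if it can be verified by an algorithm, misses infinitely many cubes that do so.

\begin{coro}\label{cor:quant}
For every computable function $F$ from the positive integers to themselves, there are infinitely many $a$ with the following two properties.
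\begin{enumerate}
\item[(a)] The points of $\mathcal C_a$ that are not good have relative volume in $(0,1/F(a))$.
\item[(b)] Outside a null set of initial points in $\mathcal C_a$, every run that does not converge to $x^\dagger$ changes its support after iteration $F(a)$.
\end{enumerate}
\end{coro}

\begin{proof}
Infinitely many $a\in E$ satisfy $\hgt(a)>10^{2a}F(a)$, since otherwise a bounded search in (\ref{eq:dprm}) would decide $E$. Take such an $a$, sufficiently large. Then (b) follows from Proposition \ref{prop:core}(a).

The same proposition shows that every point of $\mathcal C_a$ that is not good has $|d(x)|\le C/\hgt(a)$, where $d(x)$ is the $d$-component of $\zeta(x)$. Some partial derivative of $d(x)$ is bounded away from zero near $\bar x(0)$. By Fubini's theorem, these points have relative volume $O(10^a/\hgt(a))$, which is below $1/F(a)$ for large $a$. The volume is positive by Theorem \ref{thm:main}(b).
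\end{proof}

\subsection{A Decidable Case}

The problem above has a fixed point with a tie: when all flags and alarms are zero and the clocks equal $z_0$, each flag has input $\tau$. For well-conditioned matrices this feature cannot be avoided.

\begin{thm}\label{thm:dec}
Let $q,\mu,\lambda$ be as in Theorem \ref{thm:main}, and let $\frac q2I\prec A^TA\prec I$.
\begin{enumerate}
\item[(a)] If $A$ and $y$ are rational and no fixed point has a tie, then it is decidable whether almost every point of a given rational cube is good.
\item[(b)] For almost every $y$, no fixed point has a tie.
\end{enumerate}
\end{thm}

The proof is in Appendix E.

\section{Application to the Zero Initialization}

In practice the algorithm is often started at zero, and a guarantee is wanted for a family of observations. The same core system applies to this setting. By a rational parallelotope we mean the image of a rational cube under an injective rational affine map. It carries the Lebesgue measure of its own affine hull.

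\begin{thm}\label{thm:zero}
Let $q,\mu,\lambda,\varepsilon,E$ be as in Theorem \ref{thm:main}. There are a rational $4N\times N$ matrix $A$ with $(1-\varepsilon)I\preceq A^TA\prec I$ and a computable sequence of rational parallelotopes $\mathcal Y_a\subset\R^{4N}$, of dimension $k+4$, such that the following hold for all sufficiently large $a$.
\begin{enumerate}
\item[(a)] If $a\notin E$, then $x^0=0$ is good for almost every $y\in\mathcal Y_a$. Under the nonzero rule, the run from $0$ converges to a global minimizer for every $y\in\mathcal Y_a$.
\item[(b)] If $a\in E$, then for all $y$ in a nonempty relatively open subset of $\mathcal Y_a$, the run from $0$ meets no tie and converges to a local minimizer that is not global.
\end{enumerate}
In particular, for non-recursive $E$ it is undecidable whether $0$ is good for almost every observation in a given rational parallelotope.
\end{thm}

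The proof is in Appendix F. The observation now fills the registers in the first iteration. A copy of the core cancels the effect of the core's own first iterate, and one large coordinate then switches off the copy and the registers permanently.

\section{Related Work}

The closest results on IJT algorithm are positive ones. Subsequential convergence is due to Bredies, Lorenz and Reiterer \cite{BLR}. Convergence of the whole sequence was proved in \cite{ABS,ZLX}, and local optimality and the linear rate under a concentration condition in \cite{ZLX}. Hu, Li, Meng and Yang \cite{HLMY} showed that every local minimizer of (\ref{eq:T}) has second-order growth, and derived linear rates for inexact variants that converge to such a point. Our examples satisfy the concentration condition on every support. They show that these guarantees cannot be extended to an effective criterion for which minimizer is reached from a region.

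Problem (\ref{eq:T}) is strongly NP-hard \cite{CGWY}. That result concerns the cost of finding a minimizer as the instance grows. In Theorem \ref{thm:main} the instance is fixed and its minimizer is known. There are also non-computability results for global optimization of functions given by an oracle \cite{Lak}, whereas our objective is given by finitely many rational numbers.

The closest negative result is that of Gra\c{c}a and Zhong \cite{GZ}, who constructed a computable analytic map with a hyperbolic sink whose basin is not computable. Undecidability is also known for piecewise affine and saturated linear systems \cite{KCG,BBKT}. Those systems are designed to simulate a Turing machine step by step. Here the map is a prescribed descent method with a symmetric matrix, it contracts on each of its finitely many pieces, and every orbit converges. We know of no earlier undecidability result for $\ell_q$ thresholding.

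Several ingredients of our proof have antecedents. Combining real inequalities with a test of near-integrality, in order to reduce from Diophantine equations, goes back to Richardson \cite{Ric}. Bell et al.\ \cite{Bell} encode Hilbert's tenth problem in products of matrix powers, where Jordan blocks make the exponents appear as numbers. Symmetric matrices have no nontrivial Jordan blocks, and Lemma \ref{lem:clock} replaces them with the simplest resonance of Poincar\'e--Dulac theory \cite{Arn}. Ordering the weights by size to direct information through a symmetric network is a standard device for Hopfield networks \cite{SO}. Finally, Theorem \ref{thm:dec} is an instance of the known principle that robustness restores decidability \cite{AB,GZ2}.

\section{Conclusion}

For every rational $q\in(0,1)$, there is an $\ell_q$ regularization problem with a nearly isometric matrix on which IJT algorithm always converges eventually linearly to a local minimizer, but no algorithm recognizes the cubes that lead almost surely to the global one. A similar statement holds for the zero initialization and lower-dimensional families of observations. For well-conditioned matrices, undecidability of the question on cubes requires a fixed point on the threshold.

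Our results concern sets of initial points or observations. They do not settle whether the limit of a single run with rational data can be computed. They also leave open the case of hard thresholding, whose branches have no curvature.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:test}}

It suffices to treat each monomial separately. The tests have no constant terms, and the only monomial containing $\theta$ is $\theta$ itself. For it we use
\[
\frac{h(t_0(1+\theta))-z_0}{\alpha t_0}=\theta\,(1+O(|\theta|)).
\]
Every other monomial is a product $\mon=\zeta_{i_1}\cdots\zeta_{i_l}$ of $1\le l\le4D+1$ variables other than $\theta$, with repetitions allowed. Put $t=t_0(1+\theta)$. Applying the fundamental theorem of calculus $l$ times gives
\[
\sum_{J\subset\{1,\dots,l\}}(-1)^{l-|J|}\,h\Big(t+\sum_{j\in J}\zeta_{i_j}\Big)
=\mon\int_{[0,1]^l}h^{(l)}\Big(t+\sum_{j=1}^l\upsilon_j\zeta_{i_j}\Big)\,d\upsilon .
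\]
Divide by the nonzero rational number $h^{(l)}(t_0)$. Since $h^{(l)}$ is Lipschitz near $t_0$, the right side becomes $\mon(1+\epsilon_\mon)$ with the stated bound. \qed

\subsection*{B. Proof of Lemma \ref{lem:clock}}

Put $\epsilon_n=|s_n|+|\delta_n|$. While $\epsilon_n<t_0-\tau$, (\ref{eq:h}) gives $|s_{n+1}|\le2\omega^2\epsilon_n$ and $|\delta_{n+1}|\le2\omega\epsilon_n$. So $\epsilon_{n+1}\le\epsilon_n/2$, the recursion is always defined, and $\sum_n\epsilon_n\le2\epsilon$. By Taylor's formula and the mean value theorem,
\[
s_{n+1}=\omega^2\big[s_n-\gamma\delta_n^2+O\big(\epsilon_n(|s_n|+\delta_n^2)\big)\big],\qquad
\delta_{n+1}=\omega\delta_n(1+O(\epsilon_n)).
\]
Set $S_n=\omega^{-2(n-1)}s_n$ and $\Delta_n=\omega^{-(n-1)}\delta_n$. The second relation gives $\Delta_n^2=\delta_1^2(1+O(\epsilon))$, uniformly in $n$. The first becomes
\begin{equation}\label{eq:S}
S_{n+1}=S_n-\gamma\delta_1^2+O(\epsilon\,\delta_1^2)+O(\epsilon_n|S_n|).
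\end{equation}
In particular $|S_{n+1}|\le(1+O(\epsilon_n))|S_n|+O(\delta_1^2)$. As the $\epsilon_n$ are summable, $|S_j|=O(|s_1|+n\delta_1^2)$ for all $j\le n$. Summing (\ref{eq:S}) over the first $n$ steps proves the lemma. \qed

\subsection*{C. Proofs of Lemmas \ref{lem:reg} and \ref{lem:logic}}

In this subsection, implied constants are uniform over $\|x\|_\infty\le3$ and do not depend on $\kappa$.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
(a) At $\kappa=0$ the matrix $W_0$ is block diagonal. Its blocks are scalars $\omega$, clock blocks with eigenvalues $\omega^2/\alpha$ and $\omega/\alpha$, and the alarm block $\nu(I+\mathbf 1\mathbf 1^T)$. Each is positive definite with absolute row sums at most $\omega$. The claims on $W_0$ follow by continuity. In the order of (\ref{eq:core}), the entries of $b_0$ are
\[
0,\quad t_0,\quad t_0-\beta,\quad\tau+2\kappa^2z_0,\quad\tau-\tfrac32\kappa,\quad\tau+\kappa z_0-\kappa^2c_{\Pi0}.
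\]
Here $0<\beta<\omega$. For small $\kappa>0$, the last three are within $\omega$ of $\tau$ and different from $\tau$.

(b) Each input is within $6\omega$ of the corresponding entry of $b_0$. So the probes become zero. The timer and clock inputs lie in $[t_0-7\omega,t_0+6\omega]\subset(\tau,\infty)$, and their new values lie in $[1,z_0+12\omega]\subset[1,3]$. The flag and alarm inputs are within $7\omega$ of $\tau$, and their new values lie in $\{0\}\cup[1,1+14\omega]$.

(c) The input is at least $\tau-O(\kappa)$, and $(W_0)_{ii}\ge2\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:logic}]
(a) A nonzero flag has input at least $\tau+\omega-O(\kappa)>\tau$. If some alarm is nonzero, then $R\ge1$ and every alarm has input at least $\tau+\nu-O(\kappa)>\tau$. So all alarms are nonzero at all later times. At those times $2r_g-r_{g'}\ge\frac45$, and every flag has input at least $\tau+\frac45\kappa-O(\kappa^2)>\tau$.

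(b) At time $1$ we have $z=z_0$ and $p_i=h(t_0(1+\theta)+L_i(\zeta))$, which gives the input of $r_\Pi$. At a regular state, the timer has input at least $t_0+\omega-O(\kappa)\ge t_0+\omega/2$. So at every time $n\ge2$ we have $z\ge z_0+\omega/2$, and the probes are zero. The input of $r_\Pi$ is then at most $\tau-\kappa\omega/2+\kappa^2|c_{\Pi0}|<\tau$.

The quantity $2w_g-w_{g'}-\frac32$ is at least $\frac12$ if $w_g\ne0=w_{g'}$. In all other cases it is at most $\frac{12}5-1-\frac32<0$. This gives the claim on $r_g$.

If $w_g$ is zero up to time $n$, then (\ref{eq:core}) and (\ref{eq:clock}) show by induction that $u_g,v_g=h(t_0+s_{g,n}\pm\delta_{g,n})$ at time $n$. Hence $u_g+v_g-2z_0=2\alpha\omega^{-2}s_{g,n+1}$, which gives the input of $w_g$.
\end{proof}

\subsection*{D. Proof of Proposition \ref{prop:core}}

Take $a$ so large that the preceding lemmas apply on $Z_a$ and that $|\epsilon_\mon|\le\frac1{10}$ there for every monomial. Note that $|d|\le10^{-a-1}$ on $Z_a$.

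\emph{Proof of (a).} The implied constants in this part do not depend on $a$, $\zeta$ or $n$.

\emph{Step 1: consequences of the tests.} The alarms are zero at time $2$, so Lemma \ref{lem:logic}(b) gives $\Psi_\Pi(\zeta)\ge0$ for every test. Under the nonzero rule these inequalities are strict, and then (T3) excludes $d=0$.

Since $d\ne0$, (T3) gives $d>0$ and $f=O(d^{5/2})$. Then (T1) gives $\theta=O(d^{5/2})$. By (T2),
\[
e(1+\epsilon_e)=d^2(1+\epsilon_{d^2})+O(d^{5/2}).
\]
Hence $e=O(d^2)$. So both relative errors are $O(d)$, and
\[
e=d^2\big(1+O(d^{1/2})\big)>0 .
\]
Put $\chi_j=\xi_j/e$ and $\Lambda=2d^{-1/(4D)}$. The tests (T4) and (T6) give
\begin{equation}\label{eq:chi}
0.4\le\chi_j\le\Lambda,\qquad0.4\le\sigma\chi_1\le2.5 .
\end{equation}
In particular, all variables except $\sigma$ are $O(d)$. The monomials of (T5) therefore have relative error $O(d)$. Dividing (T5) by $e^D$, we get
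\begin{equation}\label{eq:Pchi}
|P(\chi)|\le\tfrac12+O(d\Lambda^D)=\tfrac12+O(d^{3/4}).
\end{equation}

\emph{Step 2: consequences of the clocks.} For $g=(j,\iota)$, (\ref{eq:load}) and Step 1 give
\[
s_{g,1}=\gamma d^2\big(\chi_j+\iota+O(\Lambda d^{1/2})\big).
\]
Lemma \ref{lem:clock} applies with $\epsilon=O(d)$. For all $n\ge1$ it yields
\begin{equation}\label{eq:count}
\frac{s_{g,n+1}}{\gamma d^2\omega^{2n}}=\chi_j+\iota-n+O(\Lambda d^{1/2}+nd).
\end{equation}
Here $\Lambda d^{1/2}\le2d^{1/4}$ is small. The right side is negative for large $n$, so by Lemma \ref{lem:logic}(b) every flag becomes nonzero at some time.

Fix $j$. Since the run is silent, the flags $w_{(j,0)}$ and $w_{(j,1)}$ first become nonzero at the same time. Write this time as $m_j+2$ with an integer $m_j\ge0$. The input of $w_{(j,1)}$ at time $m_j+1$ is at least $\tau$, so
\[
s_{(j,1),m_j+2}\le0 .
\]
By (\ref{eq:count}) and $\chi_j\ge0.4$, this rules out $m_j=0$. The input of $w_{(j,0)}$ at time $m_j\ge1$ is at most $\tau$, so
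\[
s_{(j,0),m_j+1}\ge0 .
\]
Inserting the two inequalities in (\ref{eq:count}) gives $|\chi_j-m_j|=O(\Lambda d^{1/2}+m_jd)$. As $d$ is small, it follows that
\begin{equation}\label{eq:near}
m_j=O(\Lambda),\qquad|\chi_j-m_j|=O(\Lambda d^{1/2}).
\end{equation}

\emph{Step 3: an integer solution.} By (\ref{eq:Pchi}), (\ref{eq:near}) and the mean value theorem,
\[
|P(m)|\le\tfrac12+O(\Lambda^Dd^{1/2})=\tfrac12+O(d^{1/4})<1 .
\]
Since $P(m)$ is an integer, it is zero. By (\ref{eq:dprm}), $m_1=10^{a'}$ with $a'\in E$. From (\ref{eq:chi}) and (\ref{eq:near}) we get $0.3\le\sigma m_1\le2.6$, while $0.9\le10^a\sigma\le1.1$. Therefore $a'=a$.

Finally, $\hgt(a)\le\max_jm_j=O(\Lambda)=O(1/d)$, and the support changes at time $\max_jm_j+2$.

\emph{Proof of (b).} Fix a solution $m$ of (\ref{eq:dprm}) with $m_1=10^a$. Let $d\downarrow0$ and put
\[
\theta=0,\quad e=d^2,\quad f=\tfrac12d^{5/2},\quad\xi_j=m_jd^2+\tfrac12f,\quad\sigma=10^{-a}.
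\]
These points tend to $\zeta_a$. The implied constants may now depend on $m$. By Lemma \ref{lem:test}, the values of $\Psi_\Pi$ are as follows:
\begin{itemize}
\item $f+O(d^3)$ for (T1) and (T2), and $\frac34d^5+O(d^6)$ for (T3);
\item $(2m_j-1+o(1))e$ and $(1+o(1))e^{4D}$ for (T4);
\item $(1+o(1))e^D$ for (T5), since $P(\xi/e)\to P(m)=0$;
\item at least $(0.7+o(1))e$ for (T6).
\end{itemize}
All are positive for small $d$. For $1\le n\le m_j+1$, Lemma \ref{lem:clock} gives
\[
\frac{s_{(j,0),n+1}}{\gamma\omega^{2n}}=(m_j-n)d^2+\frac f2+O(d^3),\qquad
\frac{s_{(j,1),n+1}}{\gamma\omega^{2n}}=(m_j+1-n)d^2-\frac f2+O(d^3).
\]
For small $d$, both are positive when $n\le m_j$ and negative when $n=m_j+1$.

Fix such a $d$. We have listed finitely many strict inequalities between continuous functions of $\zeta$, so they hold on an open neighborhood $\mathcal O$ of the chosen point. For $\zeta\in\mathcal O$, Lemma \ref{lem:logic} and induction on time show that there is no tie, that all alarms stay zero, and that both flags with index $j$ are nonzero exactly from time $m_j+2$ on. \qed

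\subsection*{E. Proof of Theorem \ref{thm:dec}}

(a) Since $q$ is rational, the graphs of $H$ and $T$ are semialgebraic sets defined over the rationals. We use the decidability of the first-order theory of the real field \cite{Tar}. By Lemma \ref{lem:basic}(b) there are finitely many fixed points. We can compute them and decide which are global minimizers.

Since no fixed point has a tie, we can find a rational radius such that no state in the open Euclidean balls of that radius about the fixed points has a tie. Every state in such a ball has a unique successor, with the sign vector of the center. By Lemma \ref{lem:basic}(b), the ball is invariant and all runs in it converge to its center.

Given a cube, we claim that for some $n$ every run from the cube has $x^n$ in one of the balls. Otherwise there are runs from the cube that avoid the balls for arbitrarily long times. The map $H$ is locally bounded and has a closed graph, so a diagonal argument gives a run that avoids them forever. This contradicts Property \ref{pr:known}.

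For each $n$ the claimed property is a first-order sentence, so we can find such an $n$. The points of the cube that are not good are then those having a run with $x^n$ in the ball of a fixed point that is not a global minimizer. They form an explicit semialgebraic set. It is null if and only if its interior is empty, and this is decidable.

(b) The map $y\mapsto b=A^Ty$ is onto. So it suffices to show that, for each sign vector and each $i$, the semialgebraic set of $b$ admitting a fixed point with that sign vector and a tie at $i$ is null. With $J$ the support, such a fixed point satisfies
\[
b_J=\sgn(x_J)\rho(|x_J|)-W_{JJ}x_J .
\]
If $i\in J$, a tie means $|x_i|=1$. Then $b_J$ lies in a smooth image of a set of dimension $|J|-1$, which is null. If $i\notin J$, the contraction estimate of Lemma \ref{lem:basic}(b), applied to $W_{JJ}$, shows that $b_J$ determines $x_J$. A tie then leaves at most two values for $b_i$. In both cases Fubini's theorem finishes the proof. \qed

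\subsection*{F. Proof of Theorem \ref{thm:zero}}

\emph{Step 1: the data.} We use four groups of coordinates: the core, a copy of the core, $k+5$ registers, and one \emph{switch}. Write a state as $(\tilde x,x_{\rm s})$, where $x_{\rm s}$ is the switch. On the first three groups put
\[
V=\begin{pmatrix}W_0&-W_0&B/K\\-W_0&2W_0&0\\B^T/K&0&I/(2K)\end{pmatrix},\qquad
\hat b=\begin{pmatrix}0\\b_0\\\rho(K)\mathbf 1\end{pmatrix}.
\]
On the core and its copy, $V$ has the positive definite form $(x-x')^TW_0(x-x')+x'^TW_0x'$. By the Schur complement argument of Theorem \ref{thm:main}, we can fix an integer $K\ge2$, with $K^q$ rational, such that $V\succ0$ and $\|V\|_\infty<6\omega$. For a large integer $K'$ and for $\eta\in\R^{k+5}$ with $\|\eta\|_\infty\le\frac1{10}$, set
\[
W=\begin{pmatrix}V&-\hat b/K'\\-\hat b^T/K'&1/K'\end{pmatrix},\qquad
b(\eta)=\big(\hat b+(b_0,0,\eta),\ K'\big).
\]
For large $K'$ we have $W\succ0$ and $\|W\|_\infty\le7\omega$. Lemma \ref{lem:basic}(a) gives $A$, and $y(\eta)=A(A^TA)^{-1}b(\eta)$ is an injective rational affine function of $\eta$.

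Below, $O(1)$ denotes a bound independent of $K'$ and $\eta$. We use two observations.
\begin{enumerate}
\item[(i)] Suppose that $\|\tilde x\|_\infty=O(1)$ and $|x_{\rm s}|\le2K'$. For large $K'$, the input of the switch is within $3$ of $K'$. By (\ref{eq:h}), its next value is within $\tau+3$ of $K'$.
\item[(ii)] Suppose that $|x_{\rm s}-K'|\le\tau+3$. The input of $\tilde x$ is $V\tilde x+c$ with $c=(b_0,0,\eta)+(1-x_{\rm s}/K')\hat b$. This vector $c$ equals $b_0$ on the core. For large $K'$, its other entries have modulus at most $\frac15$.
\end{enumerate}

\emph{Step 2: the global minimizer.} Let $x$ be a fixed point. Since $|H(t)|\le|t|$, for large $K'$ we have $\|x\|_\infty\le K'+7\omega\|x\|_\infty$, so $|x_{\rm s}|\le2K'$. The same estimate on the first three groups then gives $\|\tilde x\|_\infty=O(1)$. By (i), (ii) and (\ref{eq:apriori}), $\|\tilde x\|_\infty\le3$.

The inputs of the copy and the registers thus have modulus at most $\frac15+18\omega<1$, so these coordinates vanish. The core inputs are therefore those of $(W_0,b_0)$. As in Step 1 of Theorem \ref{thm:main}, the global minimizer is unique. It is positive on the switch, timer, clocks, flags and alarms, and zero elsewhere.

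\emph{Step 3: the run from zero.} By Lemma \ref{lem:reg}(a) there is no tie at $x^0=0$. At time $1$, the core and its copy both equal $H(b_0)$, whose entries lie in $[0,2]$. The switch equals $h(K')$. The registers equal $h(\rho(K)\mathbf 1+\eta)$, which we write as $KX(\zeta(\eta))$. By (\ref{eq:h}), $\|X(\zeta(\eta))\|_\infty\le\frac65$.

By (ii), the core input at time $1$ is
\[
W_0H(b_0)-W_0H(b_0)+BX(\zeta(\eta))+b_0=U(\zeta(\eta)).
\]
The inputs of the copy and the registers have modulus at most $\frac15+\frac35+18\omega<1$, so they vanish at time $2$. Let $\eta$ be small. Then (i), (ii) and induction show that they stay zero, that the switch stays within $\tau+3$ of $K'$, and that the core follows a $\zeta(\eta)$-run from time $2$ on. We fix $K'$ large enough for all of the above. By Lemmas \ref{lem:logic}(a) and \ref{lem:basic}(b), the limit is the global minimizer if and only if this $\zeta(\eta)$-run is not silent.

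\emph{Step 4: the parallelotopes.} Put $\eta_a=\rho(KX(\zeta_a))-\rho(K)\mathbf 1$. This vector is computable, its first entry is $0$, and it tends to $0$ as $a\to\infty$. Inside the hyperplane where the first entry is $0$, compute a rational cube of side $10^{-a-1}$ with $\eta_a$ in its relative interior. Let $\mathcal Y_a$ be its image under $\eta\mapsto y(\eta)$.

For large $a$, the map $\eta\mapsto\zeta(\eta)$ sends this cube diffeomorphically onto a neighborhood of $\zeta_a$ in $\{\theta=0\}$. Its Lipschitz constant there is at most $2/K\le1$, so the image lies in $Z_a$. Claims (a) and (b) now follow from Step 3, Proposition \ref{prop:core} and Property \ref{pr:known}. \qed

\end{document}
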